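# The Representational Power of Natural Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines which credal sets can be approximated, in total variation, by the natural extensions of polynomial-size credal networks. Auxiliary variables are allowed, and networks must be constructible in polynomial time. A family of credal sets over binary variables can be approximated by marginals of natural extensions if and only if two conditions hold. The sets must be approximable by projections of linear programs generated in exponential time, and some member of each set must be approximable by a marginal of a Bayesian network generated in polynomial time. The characterization is the same for epistemic irrelevance and for epistemic independence, so each concept can approximately simulate the other. For marginals, network size is polynomial in the inverse of the error. A parallel characterization holds for posteriors, with size polynomial in the logarithm of the inverse error. Natural extensions can therefore approximate strong extensions and the usual global neighborhoods of Bayesian networks, while strong extensions need exponential size to approximate some natural extensions even with constant error. The proof views the imprecise nodes of a network as no-signalling provers.

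*Key words:* Credal networks; Natural extension; Epistemic irrelevance; Epistemic independence; Linear programming; No-signalling proofs.

## 1 Introduction

A credal network is a short description of a convex set of probability measures. Which set is described depends on how the graph is read. Cozman [5] studied four readings: the strong extension, and the natural extensions that impose no irrelevance relations, irrelevance of nondescendants, or independence of nondescendants. He also studied a different kind of model, the global neighborhoods of a single Bayesian network. His stated goal was a theory with the representational power of Bayesian networks, and he closed by asking whether irrelevance or independence should be the basic notion.

This article measures that representational power. The question is which credal sets can be obtained from a *small* network, when the network may contain auxiliary variables that are later summed out.

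Two limitations are easy to find. A natural extension always contains a Bayesian network. It can also be described by a linear program of exponential size; for irrelevance, this is the basis of Cozman's inference algorithm. The main result is that, for purposes of approximation, *there are no other limitations*. Take any program that writes down, in exponential time, linear constraints defining a credal set, and take a Bayesian network in that set. From these two objects one can build, in polynomial time, a credal network whose natural extension has approximately that credal set as a marginal. The constraints need not be sparse, well conditioned, or related to any graph.

Three consequences follow. First, irrelevance and independence have the same representational power, up to polynomial overhead and inverse polynomial error. Second, either of them can approximate, in the same sense, all the other models listed above, so global neighborhoods do not require a separate language. Third, neither the strong extension nor the extension without irrelevance relations has this power.

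All representations in this article are approximate. The error is inverse polynomial for marginals, and it is exponentially small if one auxiliary variable is observed. The results concern the size of descriptions and do not provide faster inference.

## 2 Article roadmap

Section 3 fixes notation. Section 4 reviews extensions and earlier work. Section 5 states the main results, and Section 6 describes the construction behind them. Section 7 lists open questions. The proofs are collected in Appendix A.

## 3 Terminology and notation roadmap

All variables have finitely many values. The variables of interest are $n$ binary variables $\mathbf X$; any other variable is *auxiliary*. A *credal set* is a nonempty closed convex set of probability densities.

Distance between densities is total variation, $\frac12\sum_x|p(x)-p'(x)|$. A density is *within $\delta$* of a credal set if it is within $\delta$ of some member. Two credal sets are *within $\delta$* of each other if every member of each is within $\delta$ of the other set. In that case their lower and upper probabilities differ by at most $\delta$ on every event.

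The parents of a node $V$ are $\mathrm{pa}(V)$, and $\pi$ denotes a value of the parents. The nondescendants are $\mathrm{nd}(V)$; they include the parents and exclude $V$. Write $\mathrm{nD}(V)=\mathrm{nd}(V)\setminus\mathrm{pa}(V)$. A *top sub-network* is a set of nodes that contains the parents of each of its members.

A *credal network* gives a local credal set $K(V|\pi)$ for each $V$ and $\pi$, as a list of rational vertices. As in [5], local sets are separately specified and contain only strictly positive densities. Bayesian networks have rational tables and may contain zeros. The *size* of a network is the length of its description.

An algorithm receives a binary string $\omega$ and a positive integer $k$. *Polynomial* means bounded by a polynomial in $|\omega|+k$, and *exponential* means bounded by $2$ raised to such a polynomial.

## 4 Credal networks and their extensions

Four extensions are considered [5].

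- The strong extension $K_s$ is the convex hull of the Bayesian networks obtained by selecting one density from each local set.
- The extension $K_o$ contains the densities for which each vector $p(V,\pi)$ lies in the cone generated by $K(V|\pi)$.
- The extension $K_r$ contains the densities such that $p(V|\mathrm{nd}(V))\in K(V|\pi)$ for every $V$ and every value of $\mathrm{nd}(V)$, where $\pi$ is the corresponding value of the parents. It expresses that nondescendants are epistemically irrelevant [22] to a node given its parents.
- The extension $K_n$ is the largest credal set inside $K_r$ that also satisfies $K_n(\mathrm{nD}(V)|\pi,v)=K_n(\mathrm{nD}(V)|\pi)$ for all $V$, $\pi$ and values $v$ of $V$. It expresses epistemic independence.

These sets satisfy $K_s\subseteq K_n\subseteq K_r\subseteq K_o$. From now on, *natural extension* refers to $K_r$ or $K_n$. The following *marginalization property* is Theorem 19 of [5]: the marginal of $K_n$ on a top sub-network $\mathbf S$ equals the extension $K_n(\mathbf S)$ of that sub-network.

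Auxiliary variables have long been used with strong extensions. Cano, Cano and Moral [4] use them to index vertices, and Antonucci and Zaffalon [1] use them to express constraints that link local sets. Work on natural extensions has concentrated on inference and separation. De Cooman et al. [9] give an efficient algorithm for $K_r$ in trees, and De Bock [7] develops the general theory of $K_r$. Mauá et al. [15] prove hardness results through networks in which $K_r$ and $K_s$ give the same inferences. The extension $K_n$ is studied in [6,8]. None of these works characterizes the credal sets that natural extensions can represent.

**Definition 1** *A* linear description *of a credal set $K(\mathbf X)$ is a finite system of rational linear inequalities, in unknowns $p(x)$ and possibly further unknowns, whose solution set projects onto $K(\mathbf X)$.*

The next lemma restates the recursion behind Cozman's algorithm for $K_n$.

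**Lemma 2** *A density $p$ belongs to $K_n$ if and only if, for every node $V$:*

*(a) $p(V|\mathrm{nd}(V))\in K(V|\pi)$ for every value of $\mathrm{nd}(V)$;*

*(b) for all $\pi$ and $v$ there is $p'\in K_n(\mathrm{nd}(V))$ with $p(\mathrm{nD}(V)|\pi,v)=p'(\mathrm{nD}(V)|\pi)$.*

Cozman eliminates the extra unknowns in this recursion by the Fourier–Motzkin method. Keeping them gives a single exponential bound.

**Lemma 3** *Given a credal network of size $s$, a linear description of the marginal on $\mathbf X$ of $K_s$, $K_n$, $K_r$ or $K_o$ can be computed in time $2^{\mathrm{poly}(s)}$. For $K_s$, $K_n$ and $K_r$, the same holds for the posterior given an observation.*

## 5 The credal sets represented by natural extensions

Consider a family of credal sets $K_\omega(\mathbf X)$ indexed by strings $\omega$. The number of variables may depend on $\omega$.

### 5.1 Marginal credal sets

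**Theorem 4** *The following statements are equivalent.*

*(i) A polynomial-time algorithm, given $\omega$ and $k$, produces a credal network such that $K_r(\mathbf X)$ is within $1/k$ of $K_\omega$.*

*(ii) The same holds with $K_n(\mathbf X)$ in place of $K_r(\mathbf X)$.*

*(iii) Both of the following conditions hold.*

- *(L) An exponential-time algorithm, given $\omega$ and $k$, produces a linear description of a credal set within $1/k$ of $K_\omega$.*
- *(B) A polynomial-time algorithm, given $\omega$ and $k$, produces a Bayesian network whose marginal on $\mathbf X$ is within $1/k$ of $K_\omega$.*

*When these statements hold, one network can serve for both (i) and (ii), with all variables binary and at most two parents per node.*

No evidence is used in Theorem 4, and every configuration of the constructed network has positive lower probability.

### 5.2 Posterior credal sets

One observation reduces the error exponentially.

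**Theorem 5** *Theorem 4 remains true if $1/k$ is replaced by $2^{-k}$ throughout, provided that each network in (i), (ii) and (B) comes with a binary variable $Y$ and marginals are replaced by posteriors given $Y=1$. In (B), this event must have positive probability.*

The observation in the constructed network may have exponentially small probability.

### 5.3 Comparing the extensions

The global neighborhoods in [5, Section 9] are the $\epsilon$-contaminated, constant density bounded, total variation and constant density ratio classes around a Bayesian network.

**Corollary 6** *Let $K(\mathbf X)$ be the marginal of any of the four extensions of a credal network, or any of the four global neighborhoods, with rational parameter, of a Bayesian network over $\mathbf X$. In time polynomial in $k$ and in the size of this description, one can construct:*

*(a) a credal network for which $K_r(\mathbf X)$ and $K_n(\mathbf X)$ are both within $1/k$ of $K$;*

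*(b) a credal network for which $K_r(\mathbf X|Y=1)$ and $K_n(\mathbf X|Y=1)$ are both within $2^{-k}$ of $K$.*

The theorems also cover assessments that have no evident graphical form.

**Example 7** *Two experts give Bayesian networks for disjoint collections of binary variables, and nothing is assumed about the dependence between the collections. The resulting credal set contains all joint densities with the two given marginals. It is defined by exponentially many linear equations, and it contains the product of the two networks. So it is approximately a marginal of a polynomial-size natural extension.*

The other two extensions are exponentially weaker. Let $K^*$ contain the densities on $\{0,1\}^n$ with $p(x)\le 4p(x')$ for all $x,x'$. This is a constant density ratio neighborhood of the uniform density, so Corollary 6 applies to it.

**Theorem 8** *Suppose a credal network has size $s$, and one of the following is within $1/12$ of $K^*$: a marginal of $K_s$, a posterior of $K_s$, or a marginal of $K_o$. Then $s\ge 2^n/128-1$.*

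## 6 From linear descriptions to networks

The construction treats the members of a natural extension as cheating provers. Precise nodes interrogate imprecise nodes about a solution of the linear program, and then draw a sample from that solution.

The closest earlier work comes from complexity theory. Kalai, Raz and Rothblum [12,13] showed that no-signalling provers can prove the result of any exponential-time computation, and Kalai, Raz and Regev [11] applied this to the hardness of linear programming. Those results decide a single statement, whereas here a whole convex set of output densities must be controlled. In addition, their verifiers ask correlated questions, while a network directly supplies only independent coins. Universality theorems for faces of other polytopes appear in [10,17].

### 6.1 Games and networks

**Definition 9** *A* game *has independent fair bits, called* coins, *and* players. *Each player sees a nonempty subset of the coins and answers with a string of fixed length. A* strategy *gives a joint density for the answers at each value of the coins, such that the answers of any set of players have a density that depends only on the coins seen by those players. A strategy is* deterministic *if each answer is a function of the coins its player sees.*

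**Lemma 10** *Given a game, a Boolean circuit on its coins and answers, and $\delta\in(0,1/2]$, a credal network can be built in time polynomial in their size and in $\log(1/\delta)$. It has binary variables, at most two parents per node, and a variable for each output of the circuit. Moreover:*

*(a) under any $p\in K_r$, the outputs have a density within $\delta$ of their density under some strategy;*

*(b) for any deterministic strategy, some $p\in K_n$ gives the outputs a density within $\delta$ of their density under that strategy.*

A related object is a *box*. It has several slots, each of which receives a question and returns an answer. For each list of questions the answers have a joint density, and the answers in any set of slots have a density that depends only on the questions in those slots. Slots may therefore be left unused. A box is *symmetric* if it is invariant under permutations of the slots.

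### 6.2 Reduction to clauses

For the rest of Section 6, fix a credal set $K(\mathbf X)$ whose linear description is produced from $(\omega,k)$ in exponential time. Fix also $\delta\in(0,1/2]$, computed from $k$ in polynomial time, with $\log(1/\delta)$ polynomial.

**Definition 11** *A $\nu$-local table over a collection of Boolean variables gives a joint density to every set of at most $\nu$ variables, consistently under marginalization.*

These are the solutions of the Sherali–Adams relaxation [21]. They play the role of the local assignment generators of [13,16]. An ordinary assignment is a special case.

**Lemma 12** *In polynomial time one can compute polynomially bounded integers $m,\ell,e$ and $\nu\ge n$, and a circuit that maps indices to the clauses of a 3-CNF formula $\varphi$. The variables of $\varphi$ have addresses in $\{0,1\}^m$. They include $n$-bit words $T(u)$, for $u\in\{0,1\}^\ell$, whose addresses are computable in polynomial time. Call the density of $T(u)$, for uniform $u$, the* output density *of an assignment or table. Then:*

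*(a) every member of $K$ is within $\delta$ of the output density of a satisfying assignment;*

*(b) if every clause fails with probability at most $2^{-e}$ in a $\nu$-local table, the output density of the table is within $\delta$ of $K$.*

The proof uses the following published result.

**Theorem (Kalai, Raz and Rothblum [13]).** *Every language in EXP has a randomized polynomial-time verifier that sends one question to each of polynomially many provers and then accepts or rejects. For an input in the language, there are functions from questions to answers, one per prover, that make the verifier always accept. For any other input, the verifier accepts with probability at most $1/2$ whenever the provers are the slots of a box.*

### 6.3 Testing the clauses

The formula is encoded by polynomials in the standard way [2,3]. Write a clause as $(a_1,a_2,a_3,b_1,b_2,b_3)$; it holds when the variable at $a_j$ has value $b_j$ for some $j$. Let $w\in\{0,1\}^M$ list a clause, an index, and values for all gates of the circuit in Lemma 12. Multiplying the arithmetized gate equations gives an efficiently computable polynomial $\Phi(w)$ of polynomial degree. It equals $1$ when $w$ records a correct computation of that clause, and $0$ at all other Boolean points.

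Put $d=M+\deg\Phi+3m$. Take a field $F$ of characteristic two and polynomial size $q>4d+1$, with distinct elements $\tau_0,\dots,\tau_M$.

Let $Q_0$ be the multilinear extension of a satisfying assignment. The left side of the next expression vanishes on $\{0,1\}^M$. Dividing it successively by the polynomials $w_i^2-w_i$ leaves a multilinear remainder, which must be zero. So there are polynomials $Q_i$ of degree at most $\deg\Phi+3m$ with

$$\Phi(w)\prod_{j=1}^3\big(Q_0(a_j)-b_j\big)=\sum_{i=1}^M(w_i^2-w_i)\,Q_i(w).\tag{1}$$

Interpolation in a new first coordinate gives a polynomial $f$ on $F^{M+1}$, of total degree at most $d$, with

$$f(\tau_0,a,0,\dots,0)=Q_0(a),\qquad f(\tau_i,w)=Q_i(w)\quad(1\le i\le M).$$

Call $(\tau_0,a,0,\dots,0)$ the *address point* of $a$. Expression (1) involves the values of $f$ at $M+3$ points, each an affine function of $w$.

Choose a polynomially bounded integer $t$ such that

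$$\lambda=8q^2t\qquad\text{satisfies}\qquad 4q^3\lambda^2\,2^{-t}\le\delta\,2^{-e}.\tag{2}$$

Let $N$ be the least power of two that is at least $(\nu+2)\lambda^2q^3$. Consider boxes with $N$ slots, questions in $F^{M+1}$ and answers in $F$. Each question uses its own slot.

Fix a set $J$ of $d+1$ nonzero field elements, and coefficients $c_j$ such that $g(0)=\sum_{j\in J}c_jg(j)$ for all polynomials $g$ of degree at most $d$. The *vote* at a point $x$ with direction $h$ asks the points $x+jh$, for $j\in J$, and combines the answers with the coefficients $c_j$. A *decoding* of $x$ takes $\lambda$ votes with independent uniform directions and returns the most frequent one, breaking ties by a fixed order. A variable of $\varphi$ is read as $1$ if its address point decodes to $1$, and as $0$ otherwise.

There are three procedures.

- The *line test* draws uniform $x$ and $h$ and asks $x+jh$ for all $j\in F$. It passes if the answers agree with a polynomial in $j$ of degree at most $d$.
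- The *identity test* draws a uniform $w\in F^M$ and decodes the $M+3$ points. It passes if Expression (1) holds with the decoded values.
- The *reading* draws a uniform $u$ and reads the word $T(u)$.

A box that answers according to $f$ passes both tests, and its reading has the output density of the assignment.

**Lemma 13** *On a symmetric box, perform $\lambda$ line tests, $\lambda$ identity tests and one reading, with independent coins. Suppose all $2\lambda$ tests pass with probability at least $\delta$. Then, conditional on all of them passing, the reading has a density within $\delta$ of $K$.*

The proof adapts the self-correction argument of Rubinfeld and Sudan [19], together with the method of conditioning on successful tests from [12,13].

### 6.4 Testing with independent coins

The questions within a procedure are correlated. A player who sees the coins from which a question is computed learns about the other questions as well. The following game removes these coins from view one coordinate at a time.

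Every question in the three procedures has the form $y=jh+x$. Here $j\ne0$ is a constant, $h\in F^{M+1}$ is a vector of coins called the *mask*, and $x$ is a function of the other coins. For the question with $j=0$ in the line test, the base point serves as the mask.

The game $\mathcal G$ has coins for one run of each procedure, and a further vector of coins $z^\sigma\in F^{M+1}$ for each slot $\sigma$. For each question $y$, with mask $h$, and each slot $\sigma$, there is a row of players:

- $H_0$ sees all coins of the run containing $y$. It is the same player for every $\sigma$.
- $H_i$, for $1\le i\le M+1$, sees $z^\sigma_1,\dots,z^\sigma_i$ and all coins of that run except $h_1,\dots,h_i$.
- $P_\sigma$ sees only $z^\sigma$. It is the same player for every $y$.

In each row, the answers of $H_{i-1}$ and $H_i$ are compared whenever $z^\sigma_i=y_i$, and those of $H_{M+1}$ and $P_\sigma$ are always compared. The game is *rejected* if a comparison finds a difference, or if either test fails on the answers of the players $H_0$. The *output* is the reading computed from the players $H_0$.

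Let $c$ be the total number of questions in the three runs, and put

$$\Lambda=c(M+2)q,\qquad \eta_0=\frac{\delta}{3\lambda(\Lambda+1)}.$$

**Lemma 14** *(a) Every member of $K$ is within $\delta$ of the output density of a deterministic strategy for $\mathcal G$ that is never rejected.*

*(b) Any strategy rejected with probability at most $\eta_0$ has an output density within $2\delta$ of $K$.*

To finish the construction, several copies of $\mathcal G$ are played, and the Bayesian network from condition (B) supplies the output when cheating is detected.

## 7 Conclusion

Natural extensions approximately represent exactly those families of credal sets that can be approximated by exponential-time linear programs and that contain, approximately, an efficiently constructible Bayesian network. Exponential linear programming was introduced in [5] as a way to compute with these extensions. It turns out to describe their representational power as well.

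This gives one precise answer to the choice between irrelevance and independence. When auxiliary variables and small errors are allowed, nothing is lost by taking either notion as basic. The choice between natural and strong extensions, in contrast, changes the size of descriptions exponentially.

Several questions remain. Which credal sets have *exact* representations of polynomial size? Can the error be made exponentially small without an observation? What can be represented when treewidth is bounded? The networks built here have no such bound, and their polynomial size is far too large for practical use.

## A Proofs

The lemmas are proved first, because the theorems depend on them.

**PROOF (Lemma 2).** Use induction on the number of nodes. Let $K'$ be the set of densities satisfying (a) and (b). Condition (b) says that $p(\mathrm{nD}(V),\pi,v)=p'(\mathrm{nD}(V),\pi)$ for some $p'$ in the cone generated by $K_n(\mathrm{nd}(V))$. Hence $K'$ is closed and convex. The definition of $K_n$ and the marginalization property give $K_n\subseteq K'$.

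Take $p\in K'$ and a proper top sub-network $\mathbf S$. The marginal $p(\mathbf S)$ satisfies (a) in $\mathbf S$, by convexity of the local sets. It satisfies (b) in $\mathbf S$, by marginalizing $p'$ to $\mathrm{nd}(V)\cap\mathbf S$. By induction, $p(\mathbf S)\in K_n(\mathbf S)$.

So $K'$ and $K_n$ have the same marginal on each set $\mathrm{nd}(V)$, and

$$K_n(\mathrm{nD}(V)|\pi)=K_n(\mathrm{nD}(V)|\pi,v)\subseteq K'(\mathrm{nD}(V)|\pi,v)\subseteq K_n(\mathrm{nD}(V)|\pi)=K'(\mathrm{nD}(V)|\pi).$$

Thus $K'\subseteq K_r$ satisfies the condition that defines $K_n$. By maximality, $K'=K_n$. ∎

**PROOF (Lemma 3).** There are at most $2^s$ joint configurations. It suffices to describe the cone generated by each extension.

The cone of $K_s$ is generated by at most $2^s$ products of local vertices. For $K_o$ and $K_r$, each constraint states that a vector of sums of joint probabilities is a nonnegative combination of local vertices.

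For $K_n$, use Lemma 2. To the constraints for $K_r$ add, for each triple $(V,\pi,v)$, a fresh copy of the description of the cone of $K_n(\mathrm{nd}(V))$, together with the equations $p(\mathrm{nD}(V),\pi,v)=p'(\mathrm{nD}(V),\pi)$. There are at most $s$ triples and the recursion has depth at most $s$. The total size is therefore $2^{\mathrm{poly}(s)}$.

For a marginal, normalize the total mass to one and sum out the auxiliary variables. For a posterior, normalize the mass of the observed event to one and sum over that event. ∎

**PROOF (Lemma 10).** Assume that gates have at most two inputs and that every output is a gate. Let $\kappa$ be $\delta$ divided by the total number of gates and answer bits. The network has three kinds of nodes.

- Each coin is a root with probability exactly $1/2$.
- For each answer bit $A$ whose player sees $Z_1,\dots,Z_v$, there is a separate chain $C_1\to\dots\to C_v\to A$, with additional arcs $Z_i\to C_i$. Each node of this chain has the interval $[\gamma,1-\gamma]$ for every value of its parents, where $\gamma=\kappa\,4^{-v-1}$.
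- Each gate is a precise node that returns the wrong value with probability $\kappa$.

*(a)* Take $p\in K_r$. The nondescendants of a coin $Z$ include all other coins and all answers of players who do not see $Z$. The joint probability of these variables together with $Z$ is therefore unchanged when $Z$ is flipped. It follows that the coins are uniform and that the conditional density of the answers is a strategy. Each gate errs with probability $\kappa$, so a union bound gives (a).

*(b)* Fix a deterministic strategy. Consider a top sub-network $\mathbf S$ without gates. Call a density on $\mathbf S$ *simple* if it is the product of the uniform density on its coins and one factor for each chain, restricted to $\mathbf S$. Each factor must be of one of two kinds.

- A *local* factor draws every node from a density in its interval that depends only on the parents of the node.
- An *active* factor, allowed only when $A\in\mathbf S$, makes $C_1,\dots,C_v$ independent fair bits. It makes $A$ equal to the value prescribed by the strategy with probability $1-\kappa$.

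Marginals of simple densities on top sub-networks are simple. The claim is that every simple density $p$ belongs to $K_n(\mathbf S)$. Use induction on $|\mathbf S|$ and Lemma 2.

Condition (a) of that lemma is immediate. Every node, except the end of an active chain, is stochastically independent of its nondescendants given its parents. For such a node, condition (b) holds with $p'$ equal to the marginal of $p$.

Now let $A$ be the end of an active chain, so that $\mathrm{nd}(A)=\mathbf S\setminus\{A\}$. Fix the values $C_v=y_v$ and $A=a$. Let $\xi=(z_1,\dots,z_v,y_1,\dots,y_{v-1})$ range over the values of the coins and remaining nodes of this chain. The active factor equals $2^{-v}g(\xi)$, where $g$ takes values in $\{\kappa,1-\kappa\}$.

For each $\xi^*$, define a local factor on $C_1,\dots,C_v$ as follows, with $y_v^*=y_v$. Node $C_i$ takes the value $y_i^*$ with probability $1-\gamma$ if its parents agree with $\xi^*$, and with probability $\gamma$ otherwise. Let $B(\xi,\xi^*)$ be the value of this factor at $\xi$ and $C_v=y_v$.

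Then $B(\xi^*,\xi^*)=(1-\gamma)^v$. If $\xi\neq\xi^*$, take the last $i$ for which the parents of $C_i$ disagree with $\xi^*$. At that index $y_i=y_i^*$, so $B(\xi,\xi^*)\le\gamma$. In the maximum row sum norm, therefore,

$$\|B-I\|\le(v+4^v)\gamma\le\kappa/2.$$

The solution of $B\theta=g$ satisfies $\|\theta-g\|_\infty\le(\kappa/2)/(1-\kappa/2)\le\kappa$, so $\theta\ge0$.

Consequently, $p(\cdot,C_v=y_v,A=a)$ is a nonnegative combination of vectors $p'(\cdot,C_v=y_v)$, where each $p'$ is simple on $\mathbf S\setminus\{A\}$. Induction and convexity give condition (b), which proves the claim.

Finally, make all chains active. By the marginalization property, this density extends to a member of $K_n$ for the whole network. In that member, each answer bit and each gate errs with probability $\kappa$. A union bound proves (b). ∎

**PROOF (Lemma 12).** There are four steps.

*Step 1: rescaling.* The following operations take time polynomial in the length of the linear description, by standard facts about rational polyhedra [20]. They take place inside the predicates of Step 2; the polynomial-time algorithm does not perform them.

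Every vertex of $K$ has a preimage of polynomial bit length in the solution set. Intersecting with a large cube thus makes the solution set a polytope without changing its projection. Let $D$ be its dimension.

Choose $D+1$ affinely independent vertices. While some vertex has a barycentric coordinate of absolute value greater than $2$, find one by linear programming and exchange it into the simplex. Each exchange at least doubles the volume, so the number of exchanges is polynomial in the length of the description. This is Lenstra's rounding method [14]; a related normalization of extended formulations appears in [18].

Write the last $D$ barycentric coordinates as $1/(D+1)+v_i/(D(D+1))$. The result is a representation

$$K=\{p^0+Lv:\ v\in\Omega\},\qquad \Omega=\{v:\ a_j\cdot v\le1\text{ for all }j\},$$

in which $\Omega$ contains $[-1,1]^D$ and every point of $\Omega$ satisfies $|v_i|\le3D(D+1)$. Because of the first inclusion, $\|a_j\|_1\le1$. Likewise $\|L_x\|_1\le1$ for every row $L_x$ of $L$, since probabilities lie in $[0,1]$.

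*Step 2: checks that read three words.* Take $G=2^\ell\ge2^{n+2}/\delta$. Introduce the words $T(u)$, and words $v_i$ that encode multiples of $1/G$. Consider the inequalities

$$a_j\cdot v\le1+\frac2G,\qquad \pm\Big(\frac{\#\{u:T(u)=x\}}{G}-p^0(x)-L_x\cdot v\Big)\le\frac2G.\tag{A.1}$$

Given $p=p^0+Lv\in K$, round each $v_i$ to a multiple of $1/G$. Choose $T$ with frequencies within $1/G$ of $p$ at every point. Then (A.1) holds, and the output density is within $\delta$ of $p$.

Each inequality in (A.1) has the form $\sum_{i=1}^Hg_i(W_i)\le b$, where the $W_i$ are words and $H$ is exponential. Pad with zero terms and trivial inequalities, so that $H$ and the number of inequalities are known in advance. For each inequality, introduce words $S_0,\dots,S_H$ on a dyadic grid of step at most $1/(GH)$, with the checks

$$S_0=0,\qquad S_i\ge S_{i-1}+g_i(W_i),\qquad S_H\le b+1/G.$$

All words have polynomial length, large enough for the intended values. If (A.1) holds, rounding upward at each addition satisfies all checks.

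Conversely, suppose each check fails with probability at most $\epsilon_1$ in a local table. For every bit pattern, all terms in the checks are bounded in absolute value by some exponential number $R_0$. Taking expectations and adding gives

$$\sum_iE[g_i(W_i)]\le b+\frac1G+3(H+2)R_0\,\epsilon_1.$$

Choose $\epsilon_1$ exponentially small, so that the last term is at most $1/G$. Then $\bar v=E[v]$ and the output density $\bar p$ satisfy (A.1) with $4/G$ in place of $2/G$.

Hence $v^*=\bar v/(1+4/G)\in\Omega$, and $p^*=p^0+Lv^*\in K$. Moreover,

$$|L_x\cdot(\bar v-v^*)|=\frac4G\,|p^*(x)-p^0(x)|\le\frac4G.$$

So $|\bar p(x)-p^*(x)|\le8/G$ for all $x$, and $\bar p$ is within $\delta$ of $K$.

*Step 3: checks that take polynomial time.* The tuples $(\omega,1^k,C,y)$ such that the bits $y$ pass check $C$ form a language in EXP. Take its verifier from the theorem quoted in Section 6.2. For each $C$, each $y$, each prover and each question, introduce a word holding the answer.

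Replace $C$ by one check for each $y$ and each random string of the verifier. The new check says: if the bits read by $C$ equal $y$, then the verifier accepts the answers stored for $(C,y)$ and its questions. An assignment that passes the old checks extends to one that passes the new checks.

Suppose each new check fails with probability at most $\epsilon_2$ in a table whose locality covers all the bits it reads. Let $y$ violate $C$, and suppose the bits read by $C$ equal $y$ with probability $\alpha>0$. Conditional on this event, the stored answers form a box, by consistency of the table. The verifier rejects this box with probability at least $1/2$. So some new check fails with probability at least $\alpha/2$, and $\alpha\le2\epsilon_2$.

Summing over $y$ shows that $C$ fails with probability at most $2^{|y|+1}\epsilon_2$. This is at most $\epsilon_1$ for an exponentially small $\epsilon_2$.

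*Step 4: clauses.* Express each new check as a polynomial-size circuit. Introduce variables for its gates, and clauses of at most three literals that enforce the gates and the accepting output. These clauses can be generated from an index in polynomial time.

Choose $\nu\geq n$ to cover the variables of any one circuit and any three words. Choose $e$ so that $2^{-e}$ times the number of clauses of any one circuit is at most $\epsilon_2$. A union bound gives (b), and the assignments constructed above give (a). ∎

**PROOF (Lemma 13).** Let $\alpha\ge\delta$ be the probability that all $2\lambda$ tests pass. They use at most $2\lambda^2q^3$ slots. Conditioning on their success leaves a symmetric box with at least $\nu\lambda^2q^3$ slots, which is enough for each experiment below. Put $\beta=2^{-t}/\delta$. The conditioned box has the following property.

(P) *Among $\lambda$ independent runs of either test, the probability that at least $t$ fail is at most $\beta$.*

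To see this, note that before conditioning the new runs and the $\lambda$ earlier runs of the same test are exchangeable. Given that exactly $j\ge t$ of them fail, the probability that none of the earlier runs fails is at most $2^{-j}$. Dividing by $\alpha$ gives (P).

The rest of the proof concerns the conditioned box. The density of a group of answers does not depend on which slots are used or on what else is asked. A bound on an event involving some decodings may thus be proved by adding auxiliary questions, and then used in any other experiment.

*Claim 1. Take two independent decodings of a point $x$. Except with probability $\beta_1=2q\lambda\beta$, they return the same value, and in each of them at most $\lambda/(4q)$ votes differ from that value.*

Let the directions be $h_l$ and $h'_l$, and fix a cyclic shift $\rho$ of the indices. For each $l$, ask the points

$$x+ih_l+jh'_{l+\rho},\qquad i\in J\text{ or }j\in J,$$

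reusing the questions of the two decodings when $j=0$ or $i=0$.

For fixed $i\in J$, the rows obtained as $j$ ranges over $F$ are $\lambda$ independent line tests, one for each $l$. The same is true of the columns with fixed $j\in J$. By (P), except with probability $2q\beta$, all rows and columns pass for all but $2qt=\lambda/(4q)$ indices $l$.

When they all pass, vote $l$ of the first decoding equals vote $l+\rho$ of the second. Indeed, both equal the sum over $i,j\in J$ of $c_ic_j$ times the answer at position $(i,j)$.

Take a union bound over the shifts. Except with probability $\beta_1$, at least a fraction $1-1/(4q)$ of all pairs of votes, one from each decoding, agree. By averaging, each decoding has a value that receives at least this fraction of its votes. If the two values differed, at most a fraction $1/(2q)$ of the pairs would agree. This proves the claim.

*Claim 2. Fix $x,y\in F^{M+1}$, and decode $x+iy$ independently for all $i\in F$. Except with probability $\beta_2=3q^2\lambda\beta$, the results agree with a polynomial in $i$ of degree at most $d$.*

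Draw independent uniform $h_l$ and $h'_l$. Decode each point $x+iy$ a second time, with directions $h_l+ih'_l$. For each fixed $i$, this is a decoding independent of the first one, so Claim 1 applies.

For fixed $j\in J$, the new questions are

$$(x+jh_l)+i(y+jh'_l),\qquad i\in F.$$

They form $\lambda$ independent line tests. Except with probability $q\beta_1+q\beta\le\beta_2$, at most $q\cdot\lambda/(4q)+qt<\lambda$ indices $l$ have a failing line or a vote that differs from the original decoded value.

Take any other index $l$. The decoded value at $x+iy$ equals vote $l$. This vote is a linear combination, over $j\in J$, of polynomials in $i$ of degree at most $d$. This proves the claim.

*Claim 3. When the variables of a clause are read, the clause fails with probability at most $4q^3\lambda^2\beta$.*

Take a Boolean $w$ that contains the clause and has $\Phi(w)=1$. Decode its $M+3$ points. Draw independent uniform $g_1,\dots,g_\lambda\in F^M$, and run the identity test at $w+ig_l$ for every $l$ and every $i\ne0$.

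For each fixed $i$ these are $\lambda$ independent runs. Since $qt<\lambda$, property (P) shows that, except with probability $q\beta$, some $l$ has all of its $q-1$ runs passing.

As $i$ varies, each of the $M+3$ points moves along a line, possibly a constant one. Apply Claim 2 conditional on the vectors $g_l$. Except with probability $\lambda q\beta_2$, the decoded values along all these lines are polynomials of degree at most $d$.

For the index $l$ found above, the difference between the two sides of Expression (1) is then a polynomial in $i$ of degree at most $4d<q-1$. It vanishes at every nonzero $i$, so it vanishes at $i=0$. There the right side of Expression (1) is zero and $\Phi(w)=1$. Hence some address $a_j$ decodes to $b_j$, and the clause holds.

If the clause repeats an address, at most two applications of Claim 1 identify the repeated decodings. The total error is at most $q\beta+\lambda q\beta_2+2\beta_1\le4q^3\lambda^2\beta$, as claimed.

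Reading any set of at most $\nu$ variables, with independent decodings, defines a $\nu$-local table. Consistency follows because the box is symmetric and answers do not depend on questions in other slots. By Claim 3 and Expression (2), this table satisfies the hypothesis of Lemma 12(b). Its output density is exactly the conditional density of the reading. ∎

**PROOF (Lemma 14).** *(a)* Take an assignment from Lemma 12(a), with its polynomial $f$. Let $H_i$ answer

$$f(z^\sigma_1,\dots,z^\sigma_i,y_{i+1},\dots,y_{M+1}),$$

and let $P_\sigma$ answer $f(z^\sigma)$. Each answer is a function of the coins its player sees. All comparisons and tests succeed, and the output has the output density of the assignment.

*(b)* Let $\eta\le\eta_0$ be the rejection probability. The players $P_\sigma$ form a box with questions $z^\sigma$.

Choose one procedure and assign its questions to distinct slots. Consider the following *coupled experiment*. Draw the coins of the procedure uniformly, set each assigned vector $z^\sigma$ equal to its question, and apply the strategy. The coins of the procedure and the answers of its players $H_0$ have the same joint density as in the game. The players $P_\sigma$ perform a run of the procedure on the box.

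Take a question $y$ with mask $h$ and assigned slot $\sigma$. Together, $H_{i-1}$ and $H_i$ see $z^\sigma_1,\dots,z^\sigma_i$ and the coins of the run other than $h_1,\dots,h_{i-1}$.

In the coupled experiment, $z^\sigma_1,\dots,z^\sigma_{i-1}$ are uniform and independent of those coins, because their masks are unseen. Also $z^\sigma_i=y_i$, which is a function of those coins. So the coins seen by the pair have their density in the game, conditioned on the event $z^\sigma_i=y_i$. This event has probability $1/q$, and a disagreement on it causes rejection. The two players therefore disagree in the coupled experiment with probability at most $q\eta$.

The coins seen by $H_{M+1}$ and $P_\sigma$ are uniform in the coupled experiment, so this pair disagrees with probability at most $\eta$. By a union bound, the result of the procedure on the box is within $\Lambda\eta$ of its result in the game.

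This holds for every assignment of questions to slots. It therefore holds for the symmetric box obtained by applying a uniformly random permutation to the slots.

On that box, each test fails with probability at most $(\Lambda+1)\eta$. The $2\lambda$ tests of Lemma 13 all pass with probability at least $1-2\lambda(\Lambda+1)\eta\ge1-\delta\ge\delta$. By that lemma, the distance from the output density of the game to $K$ is at most

$$\delta+2\lambda(\Lambda+1)\eta+\Lambda\eta\le2\delta.\qquad∎$$

**PROOF (Theorem 4).** Assume (i) or (ii). Lemma 3 gives (L). Selecting one vertex from each local set gives a Bayesian network in the extension, and hence (B).

Now assume (iii). Put $\delta=1/(6k)$, and run both algorithms with accuracy $\delta$. Let $K$ be the credal set described by the first algorithm. The marginal produced by the second is within $2\delta$ of $K$. A polynomial-size circuit can sample it from fair bits with error $\delta$. Call the result the *base sample*; its density is within $3\delta$ of $K$.

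Let $R$ be the least power of two that is at least $1/(\delta\eta_0)$. This number is polynomial. Play $R$ disjoint copies of $\mathcal G$. Use further coins, seen by no player, to draw a uniform index $I\in\{1,\dots,R\}$ and a base sample. If none of the copies $1,\dots,I-1$ is rejected, let $\mathbf X$ be the output of copy $I$. Otherwise let $\mathbf X$ be the base sample.

Take any strategy for this combined game. The further coins are independent of all the copies. Conditional on the coins and answers of copies $1,\dots,i-1$, the coins of copy $i$ are uniform and its answers follow a strategy for $\mathcal G$. This follows from Definition 9, applied to the earlier players together with any set of players in copy $i$.

Let $\eta_i$ be the rejection probability of this conditional strategy, and let $U_i$ indicate that no earlier copy is rejected. Then $\sum_iE[U_i\eta_i]$ is the probability that some copy is rejected, so it is at most one. Therefore

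$$P(U_I=1,\ \eta_I>\eta_0)\le\frac1{R\eta_0}\le\delta.$$

By Lemma 14(b), the density of $\mathbf X$ is a mixture in which all but weight $\delta$ falls on densities within $3\delta$ of $K$. Since $K$ is convex, the mixture is within $4\delta$ of $K$.

Conversely, play a strategy from Lemma 14(a) in every copy. This approximates any chosen member of $K$ within $\delta$.

Apply Lemma 10 to the combined game. Every member of $K_r(\mathbf X)$ is within $6\delta$ of $K_\omega$, and every member of $K_\omega$ is within $3\delta$ of $K_n(\mathbf X)$. As $K_n\subseteq K_r$, statements (i) and (ii) both hold for this network. ∎

**PROOF (Theorem 5).** Necessity follows from Lemma 3 and a selection of local vertices, as before.

For sufficiency, put $\delta=2^{-k-3}$ and obtain $K$ and the Bayesian network with accuracy $\delta$. The observation in that network has positive probability, and hence at least inverse exponential probability. A polynomial-size circuit can sample the network with exponentially small error. So there is a base sample whose density, conditional on its own observation, is within $3\delta$ of $K$.

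Use a game whose only players are $P_1,\dots,P_N$, where $P_\sigma$ sees $z^\sigma$. Add unseen coins for the $2\lambda$ tests and the reading of Lemma 13, for the base sample, and for a uniformly random map from slots to slots. Number the questions consecutively and use the map to assign them to slots. Set $Y=1$ when all of the following hold:

- the map is a permutation;
- each assigned vector $z^\sigma$ equals its question;
- the base sample satisfies its observation.

Let $\mathbf X$ be the reading if all $2\lambda$ tests pass, and the base sample otherwise.

The event $Y=1$ depends only on coins. Its probability has an inverse exponential lower bound $\zeta$ that can be computed in polynomial time. Conditional on this event, the permutation and the coins of the procedures remain uniform and independent. The experiment is therefore that of Lemma 13, on the symmetrized box, with an independent conditioned base sample.

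If the tests all pass with probability at least $\delta$, Lemma 13 and convexity place the posterior of $\mathbf X$ within $3\delta$ of $K$. Otherwise the posterior is within $\delta$ of the density of the conditioned base sample, and so within $4\delta$ of $K$. Conversely, the deterministic strategies $P_\sigma=f(z^\sigma)$ approximate every member of $K$ within $\delta$.

Apply Lemma 10 to the outputs $(\mathbf X,Y)$, with accuracy $\delta\zeta/2$. This changes posteriors by at most $\delta$. The total error is at most $6\delta<2^{-k}$. ∎

**PROOF (Corollary 6).** Let $\omega$ be the given description. For the four extensions, Lemma 3 gives an exact linear description, and a selection of local vertices gives a Bayesian network in the set.

Each global neighborhood contains its base density $r$. Besides normalization and nonnegativity, the four neighborhoods are described respectively by:

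- $p(x)\ge(1-\epsilon)r(x)$;
- $r(x)/\mu\le p(x)\le\mu r(x)$;
- $\pm(p(x)-r(x))\le y_x$ and $\sum_xy_x\le2\epsilon$;
- $\theta r(x)/\mu\le p(x)\le\theta\mu r(x)$, with one further unknown $\theta\ge0$.

All these systems can be written in exponential time. Apply Theorems 4 and 5. ∎

**PROOF (Theorem 8).** Every $p\in K^*$ satisfies $p(x)\le4\cdot2^{-n}$, and hence $\sum_xp(x)^2\le4\cdot2^{-n}$.

A marginal or posterior of $K_s$ is the convex hull of at most $2^s$ densities. Suppose it is within $1/12$ of $K^*$. For each of these densities, choose $p_i\in K^*$ within $1/12$ of it.

Draw independent uniform signs $g(x)$. Hoeffding's inequality gives

$$P\big(E_{p_i}[g]\ge1/4\big)\le\exp(-2^n/128).$$

With probability at least $1/2$, at least half of the signs are positive. So, if $2^s\exp(-2^n/128)<1/2$, there is a function $g$ with at least half of its signs positive and with $E_{p_i}[g]<1/4$ for all $i$. Its upper expectation in the approximating set is less than $1/4+1/6=5/12$.

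Now give weight $4$ to the positive points and weight $1$ to the others, and normalize. This density belongs to $K^*$ and gives $g$ an expectation of at least $3/5$. The upper expectation in the approximating set must then be at least $3/5-1/6>5/12$, a contradiction. Thus $s\ge2^n/128-1$.

Membership in $K_o$ depends only on the probabilities $p(v,\pi)$, of which there are at most $s$. Fix these at their values for one member of $K_o$. The resulting equations have a basic nonnegative solution, supported on at most $s$ configurations. Its marginal on $\mathbf X$ is at distance at least $1-4s2^{-n}$ from every member of $K^*$. This distance is at most $1/12$ only if $s\ge(11/48)\,2^n$. ∎
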